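\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{Static multilevel reverse Stackelberg games: continuous optimal strategies at exposed equilibria and their sharp H\"older exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Static reverse Stackelberg games with unconstrained finite dimensional decision spaces are studied. There is one leader, any number of lower levels, and any number of Nash players on each of them. The multilevel existence theorem of Worku, Tsegaw and Kassa requires differentiable costs and a nonvanishing partial gradient at each level. We show that both requirements can be removed if continuous strategies are admitted. Optimal strategies exist whenever the desired equilibrium is an exposed point of the closed convex hull of each follower's sublevel set, in particular for all strictly convex follower costs. For strongly convex follower costs they can be chosen locally H\"older continuous, with exponent $1/2$ if at most one level has three or more players, and with exponent $1/4$ otherwise. For every choice of level sizes this exponent is best possible in the worst case. For differentiable strictly convex costs we also determine when Lipschitz or affine strategies suffice.

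\medskip
\noindent\textbf{Keywords:} Multilevel game, Reverse Stackelberg strategy, Nonlinear incentive, Nash followers, H\"older continuity

\section{Introduction}

In a hierarchical decision problem, the player at the top often cannot dictate the actions of the others, but can commit to a rule for reacting to them. Such a rule is called a reverse Stackelberg strategy, or an incentive strategy \cite{HLM,HLO}. In a multilevel game the intermediate players announce rules of their own. The leader wants these rules to lead every follower to the point at which the leader's cost is smallest, the desired equilibrium.

For two levels, Zheng and Ba\c{s}ar \cite{ZB} obtained affine strategies from a hyperplane supporting the follower's sublevel set. Groot, De Schutter and Hellendoorn \cite{G16} developed existence conditions and a characterization along these lines. Nonlinear strategies are also familiar in the two-level theory \cite{HLO,G14}. For one leader and several Nash followers with compact decision sets, Averboukh \cite{Av} characterized the solutions by means of discontinuous punishments. Three-level games were treated in \cite{Ba,Mi}, and more recently by Xiang and Shi \cite{XS} for a stochastic differential game with several players on the lower levels.

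The work closest to ours is that of Worku, Tsegaw and Kassa \cite{WTK}. Their main result, Theorem 3.13, gives optimal affine strategies for three players on three levels under hypotheses of three kinds:
\begin{itemize}
\item the followers' sublevel sets are convex and locally strictly convex at the desired equilibrium;
\item the followers' costs are differentiable there;
\item $\nabla_{u^1}J_2\ne0$ and $\nabla_{u^2}\bar J_3\neq0$ there, where $\bar J_3$ is the bottom player's cost after the leader's strategy has been substituted.
\end{itemize}
They treat nonconvex sets through convex hulls and indicate how to repeat the argument for more levels. They name nonlinear strategies, and Nash games on each level, as problems for further research. The gradient conditions are a real restriction. For instance, a leader who minimizes the followers' total cost plus a linear externality of the bottom player has no optimal affine strategies at all, whatever the smooth strongly convex costs of the followers are (Example \ref{ex:planner}).

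The first contribution of this article is an existence theorem that keeps only a hypothesis of the first kind (Theorem \ref{thm:main}). Suppose that the decision spaces are Euclidean spaces and that the desired equilibrium is an exposed point of the closed convex hull of each follower's sublevel set. Then optimal uniformly continuous strategies exist, for any number of levels and any number of Nash followers on each level. They are given by explicit formulas.

The second contribution is the exact regularity that can be guaranteed. Each level reacts to the reactions below it, so one might expect regularity to deteriorate with the depth of the hierarchy. It does not. Suppose that the followers' costs exceed a supporting affine function by a term of order $p>1$. Then the best guaranteed H\"older exponent is $1/p$ if at most one level has three or more players, and $1/p^2$ otherwise (Theorem \ref{thm:sharp}). As a complement, Theorem \ref{thm:lip} gives conditions for Lipschitz and affine strategies, from which the affine conclusion of \cite{WTK} is recovered.

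The problem is formulated in Section 2. Section 3 constructs the strategies and proves the existence theorem. Section 4 characterizes their regularity and contains examples, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

Finitely many players are divided into nonempty levels $L_1,\dots,L_n$, where $n\ge2$. The top level $L_1=\{1\}$ consists of the leader, and all other players are called followers. Player $j$ chooses $u^j\in\Omega_j=\R^{m_j}$, $m_j\geq1$, and has the cost $J_j:\Omega\to\R$, where $\Omega=\bigoplus_j\Omega_j$. The Euclidean norm is $|\cdot|$. We write $u_{[k]}$ for the decisions on level $k$ and $u_{>k}$ for those on levels $k+1,\dots,n$.

The desired equilibrium $u^d$ is a given global minimizer of $J_1$. After a translation, we assume throughout that $u^d=0$. The sublevel set of a follower $j$ is
\[
W_j=\{u\in\Omega: J_j(u)\le J_j(0)\}.
\]

A strategy of $j\in L_k$ is a map $u_{>k}\mapsto\gamma^j(u_{>k})\in\Omega_j$. On the bottom level it is a constant. Player $j$ \emph{complies} at $u$ if $u^j=\gamma^j(u_{>k})$, and a level complies if all its players do. For a follower $j\in L_k$ put
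\[
\Sigma_j=\{u\in\Omega:\text{ every player in }(L_1\cup\dots\cup L_k)\setminus\{j\}\text{ complies at }u\}.
\]
A profile of strategies is \emph{optimal} if
\begin{equation}\label{eq:opt}
\gamma^j(0)=0\ \text{ for every player }j,\qquad \Sigma_j\cap W_j=\{0\}\ \text{ for every follower }j.
\end{equation}
For three players on three levels, these are the requirements (2)--(5) of \cite{WTK}. In general they say the following. Let the superiors and the peers of $j$ keep their strategies. Then every outcome other than $u^d$ that $j$ could bring about, even with the cooperation of all lower levels, is strictly worse for $j$. Thus the strategies on each level form a Nash equilibrium, and the leader attains the minimum of $J_1$. On a level with several players we do not require this Nash equilibrium to be the only one.

\begin{assumption}\label{as}
For every follower $j$ there is a linear functional $g_j$ on $\Omega$ such that $g_j(u)<0$ for every nonzero $u$ in the closed convex hull of $W_j$.
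\end{assumption}

This is what we mean by saying that $u^d$ is exposed. It holds if $J_j$ is strictly convex, with any subgradient at $0$ as $g_j$. It also holds if the convex hull of $W_j$ is locally strictly convex at $0$, in the sense that its boundary contains $0$ but no segment starting at $0$. Any nonzero supporting functional then serves as $g_j$. The sets $W_j$ need not be convex or connected. Convexity of $W_j$ alone would not suffice for existence: in a scalar two-player game with $J_2=(u^2-1)^2$, no strategy induces $u^2=0$.

A \emph{gauge} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$, such that
\begin{equation}\label{eq:gauge}
|u|\le\omega(-g_j(u))\qquad\text{for all followers $j$ and all }u\in W_j.
\end{equation}
A gauge is subadditive and satisfies $\omega(Ct)\le C\omega(t)$ for $C\geq1$.

\begin{lemma}\label{lem:gauge}
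Under Assumption \ref{as} a gauge exists.
\end{lemma}

\begin{proof}
Let $C_j(t)$ be the part of the closed convex hull of $W_j$ on which $g_j\ge-t$. It is closed and convex, contains $0$, and by Assumption \ref{as} contains no ray from $0$. Hence it is compact. These sets decrease to $\{0\}$ as $t\downarrow0$. So, for each coordinate function $\pi$ on $\Omega$ and each sign, the function $t\mapsto\max_{C_j(t)}(\pm\pi)$ is nonnegative, nondecreasing and concave, and tends to $0$ with $t$. Take for $\omega(t)$ the sum of $t$ and all these functions.
\end{proof}

An important special case is \emph{growth of order} $p>1$: for some $\eta>0$ and some linear functionals $g_j$,
\begin{equation}\label{eq:growth}
J_j(u)\ge J_j(0)+g_j(u)+\eta|u|^p\qquad\text{for all followers $j$ and all }u\in\Omega.
\end{equation}
Then $W_j$ lies in the closed convex set $\{g_j(u)+\eta|u|^p\le0\}$. Hence Assumption \ref{as} holds and $\omega(t)=t+(t/\eta)^{1/p}$ is a gauge. Strongly convex costs, differentiable or not, satisfy \eqref{eq:growth} with $p=2$.

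Given a gauge, put $\omega_0(t)=t$, $\omega_1=\omega$ and $\omega_2=\omega\circ\omega$. Let $\M_r$ be the class of maps $f$ between finite dimensional spaces such that, for some constant $C$,
\[
|f(x)-f(x')|\le C\omega_r(|x-x'|)\qquad\text{for all }x,x'.
\]
These classes do not depend on the norms used, and $\M_0\subseteq\M_1\subseteq\M_2$. A Lipschitz function of finitely many maps in $\M_r$ is in $\M_r$. If $f\geq0$ is in $\M_r$ with $r\le1$, then $\omega\circ f\in\M_{r+1}$.

\section{Existence of Optimal Continuous Reverse Stackelberg Strategies}

Throughout this section Assumption \ref{as} holds and a gauge $\omega$ is fixed. The construction rests on a count. The first $l$ levels control more scalar variables than they contain followers. They can therefore move in a direction on which the functionals $g_j$ of all these followers vanish, and by \eqref{eq:gauge} a long enough move of this kind punishes all of them at once. Subsection 3.1 selects such directions. Subsection 3.2 combines them so that the punishments do not cancel and their moduli of continuity do not accumulate.

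\subsection{Adapted coordinates}

Let $U_l=\{u:u_{>l}=0\}$, and let $K_l$ be the common kernel of the $g_j$ with $j\in L_2\cup\dots\cup L_l$. We use the conventions $U_0=K_{n+1}=\{0\}$ and $U_n=K_1=\Omega$. The first assertion below is the classical fact that two flags have a common adapted basis.

\begin{lemma}\label{lem:basis}
There are a basis $(e_a)$ of $\Omega$ and labels $b(a)\in\{1,\dots,n\}$, $\tau(a)\in\{2,\dots,n+1\}$ such that, for $1\le l\le n$,
\begin{equation}\label{eq:basis}
U_l=\operatorname{span}\{e_a:b(a)\le l\},\qquad K_l=\operatorname{span}\{e_a:\tau(a)>l\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:count}
\#\{a:b(a)\le l<\tau(a)\}\ \ge\ 1+\#\{a:\tau(a)\le l<b(a)\}.
\end{equation}
\end{lemma}

\begin{proof}
For each pair $(b,\tau)$, choose a basis of a complement of $(U_{b-1}\cap K_{\tau-1})+(U_b\cap K_\tau)$ in $U_b\cap K_{\tau-1}$, and give its vectors the labels $b,\tau$. By induction, $U_l\cap K_m$ is spanned by the chosen vectors with $b\le l$ and $\tau>m$. With $d_{l,m}=\dim(U_l\cap K_m)$, the number of vectors labelled $(b,\tau)$ is
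\[
d_{b,\tau-1}-d_{b-1,\tau-1}-d_{b,\tau}+d_{b-1,\tau}.
\]
These numbers add up to $\dim\Omega$, so the vectors form a basis satisfying \eqref{eq:basis}.

The two cardinalities in \eqref{eq:count} differ by $\dim U_l-\operatorname{codim}K_l$. If the first $l$ levels contain $N$ players, then $\dim U_l\ge N$ and $\operatorname{codim}K_l\le N-1$.
\end{proof}

An index $a$ is \emph{active} if $b(a)<\tau(a)$, and \emph{passive} otherwise. It is \emph{available at} $l$ if $b(a)\le l<\tau(a)$. Note that
\begin{equation}\label{eq:kill}
g_j(e_a)=0\qquad\text{if }j\in L_l\text{ and }2\le l<\tau(a).
\end{equation}

For $1\le l<n$, let $a(l)$ be the index available at $l$ with the largest $\tau$. Ties are broken by the smallest $b$, and then by a fixed ordering. Such an index exists by \eqref{eq:count}. Suppose that $b(a(l))<l$. Then $a(l)$ is available at $l-1$, so $\tau(a(l-1))\ge\tau(a(l))>l$. Both indices are thus available at both levels, and so $a(l)=a(l-1)$.

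Call $l$ a \emph{break level} if $l=n$ or $b(a(l))=l$. Level $1$ is a break level. A \emph{stage} is a pair $h<k$ of consecutive break levels. Its index $a=a(h)=\dots=a(k-1)$ satisfies $b(a)=h$ and $\tau(a)\ge k$. Put $c_j=g_j(e_a)$ for $j\in L_k$. We distinguish three types of stage.
\begin{description}
\item[Type I.] The $c_j$ are all nonnegative or all nonpositive.
\item[Type II.] Both signs occur, and some index $a'\neq a$ is available at $k-1$.
\item[Type III.] Both signs occur, and $a$ is the only index available at $k-1$.
\end{description}

In Type II fix such an $a'$. By \eqref{eq:kill} we have $\tau(a)=k$, and the choice of $a(k-1)$ gives $\tau(a')=k$ and $h\le b(a')<k$. Hence adding a multiple of $e_a$ to $e_{a'}$ preserves \eqref{eq:basis}. We do this so that the numbers $c'_j=g_j(e_{a'})$ satisfy
\begin{equation}\label{eq:generic}
c_j\ne0\ \Longrightarrow\ c_j'\neq0\qquad(j\in L_k).
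\end{equation}
Only finitely many multiples have to be avoided, and different stages involve different indices. In Type III, \eqref{eq:count} shows that
\begin{equation}\label{eq:III}
\text{no index $i$ has }\tau(i)\le k-1\text{ and }b(i)\ge k.
\end{equation}

The basis is now fixed. We identify $u=\sum_ix_ie_i$ with its coordinate vector $x$ and put $\|x\|=\sum_i|x_i|$. The vectors $x_{[l]}$, $x_{>l}$ and $x_{\ge l}$ retain the coordinates with $b(i)=l$, $b(i)>l$ and $b(i)\ge l$, respectively, and are zero elsewhere. Let $X_l$ be the space of the vectors $x_{[l]}$.

By \eqref{eq:basis}, $x_{>l}$ and $u_{>l}$ determine each other linearly, and $x_{[l]}=M_lu_{[l]}+N_lu_{>l}$ with linear maps $M_l,N_l$, where $M_l$ is an isomorphism onto $X_l$. A map $f_l(x_{>l})\in X_l$ therefore defines strategies on level $l$ by
\begin{equation}\label{eq:back}
\gamma_{[l]}(u_{>l})=M_l^{-1}\bigl(f_l(x_{>l})-N_lu_{>l}\bigr).
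\end{equation}
They belong to $\M_r$ if $f_l$ does. Put $Y_j=M_l\Omega_j$ for $j\in L_l$, so that $X_l=\bigoplus_{j\in L_l}Y_j$. Level $l$ complies exactly when $x_{[l]}=f_l(x_{>l})$. All its players other than $j$ comply exactly when $x_{[l]}-f_l(x_{>l})\in Y_j$.

Choose $\Lambda,C_0\geq1$ such that $|g_j(e_i)|\le\Lambda$ for all $i,j$ and $\|x\|\le C_0|u|$ for all $u$. Define
\[
\rho=2C_0\Lambda\,\omega,\qquad P_l(x)=\sum_{i\text{ passive},\ \tau(i)\le l}|x_i| .
\]

\begin{lemma}\label{lem:test}
Let $x\ne0$. If $g_j(x)\ge-\Lambda t$ and $\|x\|\ge\rho(t)$ for some $t\ge0$, then $x\notin W_j$.
\end{lemma}

\begin{proof}
Otherwise \eqref{eq:gauge} gives $\|x\|\le C_0\omega(\Lambda t)\le\rho(t)/2\le\|x\|/2$.
\end{proof}

\subsection{Construction of the strategies}

We define the maps $f_l$ stage by stage from the bottom, starting with $f_n=0$. All of them vanish at $0$, and all their passive coordinates are identically zero. At each break level $k$ we maintain two properties.
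\begin{description}
\item[(H1)] If level $k$ complies, then $\|x_{\ge k}\|\ge\rho(P_k(x_{>k}))$.
\item[(H2)] We have $f_k\in\M_2$. There is a subspace $E_k\subseteq X_k$ of dimension at most one, whose vectors have zero passive coordinates, such that $f_k$ modulo $E_k$ is in $\M_1$.
\end{description}
Both hold for $k=n$, with $E_n=\{0\}$.

Consider a stage $h<k$ for which $f_k$ has been constructed. Write $t_+=\max\{t,0\}$ and define
\[
v=x_{[k]}-f_k(x_{>k})=\sum_{j\in L_k}v^j\quad(v^j\in Y_j),\qquad
R(x)=\bigl(\rho(P_k(x))-\|x_{\ge k}\|\bigr)_+ .
\]
Thus $v$ is the deviation of level $k$, and $R\in\M_1$ is the amount of punishment that is still missing. Applying (H1) at $x-v$, and using that $f_k$ has no passive part, we get
\begin{equation}\label{eq:dev}
\|x_{\ge k}\|+\|v\|\ge\rho(P_k(x_{>k})),\qquad P_k(x_{\ge k})=P_k(v)+P_k(x_{>k}).
\end{equation}
Since $\rho$ is subadditive, it follows that
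\begin{equation}\label{eq:R}
R(x_{\ge k})\le\rho(P_k(v))+\|v\| .
\end{equation}

When the $c_j$ have both signs, a move that punishes one player rewards another, so the superiors need to know who deviated. The same issue underlies the pairwise identifiability condition for repeated games \cite{FLM}. Here the difficulty is to identify the deviator without applying $\rho$ to the least regular part of $v$.

\begin{lemma}\label{lem:groups}
There is a partition of $L_k$ into groups, all singletons except for at most one pair, and there are functions $\Theta_G(x_{\ge k})\geq0$ in $\M_2$, one for each group $G$, such that whenever $v\in Y_j$,
\[
\Theta_G=0\ \text{ if }j\notin G,\qquad \Theta_G\ge R(x_{\ge k})\ \text{ if }j\in G.
\]
All $\Theta_G$ vanish when $v=0$. If $f_k$ is in $\M_1$ and takes its values in $E_k$, then all $\Theta_G$ are in $\M_1$.
\end{lemma}

\begin{proof}
A bar denotes the image in $X_k/E_k$, which carries the quotient norm. Suppose that $\bar Y_i\cap\bar Y_j\ne\{0\}$ with $i\ne j$. Then $E_k$ is spanned by a vector $y^i-y^j$ with $0\ne y^i\in Y_i$ and $0\ne y^j\in Y_j$. Since $X_k$ is the direct sum of the players' subspaces, this happens for at most one pair $\{i,j\}$. Make that pair a group, if it exists, and leave all other players single.

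Let $Z_G=\{0\}\cup\bigcup_{i\in L_k\setminus G}\bar Y_i$. For $j\in G$, the closed cone $Z_G$ meets $\bar Y_j$ only at $0$. By compactness of the unit sphere there is a constant $C$ with $C\dist(z,Z_G)\ge\|z\|$ for all $z\in\bar Y_j$, $j\in G$. Put
\[
\Theta_G=\rho\bigl(C\dist(\bar v,Z_G)\bigr)+\sum_{j\in G}\|v^j\| .
\]
The vanishing statements are immediate. Vectors in $E_k$ have no passive part, so $\|\bar v\|\ge P_k(v)$, and the lower bound follows from \eqref{eq:R}. By (H2) we have $\bar v\in\M_1$ and $v\in\M_2$, whence $\Theta_G\in\M_2$. Under the last hypothesis of the lemma $\bar v$ is linear and $v\in\M_1$, whence $\Theta_G\in\M_1$.
\end{proof}

We now define $f_h,\dots,f_{k-1}$. Write $\varphi_i(x_{>b(i)})$ for coordinate $i$ of $f_{b(i)}$. Every coordinate not listed below is zero.

\medskip\noindent\textbf{Type I.} Choose $\sigma=\pm1$ with $\sigma c_j\ge0$ for all $j\in L_k$, and set
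\begin{equation}\label{eq:fI}
\varphi_a=\sigma R(x_{>h}).
\end{equation}

\noindent\textbf{Type II.} If $|L_k|\geq3$, use the groups of Lemma \ref{lem:groups}. If $|L_k|=2$, use instead the single group $G=L_k$, with $\Theta_G=+\infty$. By \eqref{eq:generic} we can choose numbers $\mu_G$ such that $c_j+\mu_Gc'_j=0$ for one member $j$ of each group. At most one player remains, so there is $\sigma=\pm1$ with
\begin{equation}\label{eq:mu}
\sigma(c_j+\mu_Gc_j')\ge0\qquad\text{for all $G$ and all }j\in G.
\end{equation}
Set
\begin{equation}\label{eq:fII}
\varphi_a=\sigma R(x_{>h}),\qquad
\varphi_{a'}=\sigma\sum_G\mu_G\min\{R(x_{>b(a')}),\Theta_G\}.
\end{equation}

\noindent\textbf{Type III.} Call a group of Lemma \ref{lem:groups} \emph{neutral} if it has a member with $c_j=0$. Among all members of neutral groups, at most one has $c_j\ne0$. So we can choose $\sigma=\pm1$ with $\sigma c_j\ge0$ for all of them. Let $\kappa=\Lambda/\min\{|c_j|:c_j\ne0\}\ge1$, and set
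\begin{equation}\label{eq:fIII}
\varphi_a=\sigma\Bigl[\kappa|L_k|\,\rho(P_{k-1}(x_{>h}))+\sum_{G\text{ neutral}}\Theta_G
+\kappa\sum_{j\in L_k}\sgn(\sigma c_j)\min\{\|v^j\|,\|x_{\ge k}\|\}\Bigr],
\end{equation}
where $\sgn0=0$.

\medskip
These maps vanish at $0$ and have only active coordinates. The next proposition completes the induction.

\begin{proposition}\label{prop:stage}
The following statements hold for each stage $h<k$.
\begin{enumerate}
\item[(a)] If level $h$ complies, then $\|x_{\ge h}\|\ge\rho(P_{k-1}(x_{>h}))$. In particular, (H1) holds at $h$.
\item[(b)] If the levels $h,\dots,k$ comply, then $x_{[h]}=\dots=x_{[k-1]}=0$.
\item[(c)] The maps $f_h,\dots,f_{k-1}$ are in $\M_2$, and (H2) holds at $h$. If $|L_k|\le2$, then $f_h$ takes its values in $E_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In Types I and II, $|x_a|+\|x_{\ge k}\|\ge\rho(P_k(x_{>h}))$. In Type III,
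\[
|x_a|\ge\kappa|L_k|\bigl(\rho(P_{k-1}(x_{>h}))-\|x_{\ge k}\|\bigr)_+ .
\]
The claim follows because $\kappa|L_k|\ge1$ and $P_k\ge P_{k-1}\ge P_h$.

(b) We have $v=0$, and the passive coordinates on the levels $h,\dots,k$ vanish. So each value of $R$ in \eqref{eq:fI} and \eqref{eq:fII} equals $R(x_{\ge k})$, which is zero by \eqref{eq:R}. In \eqref{eq:fIII}, the first term vanishes by \eqref{eq:III}, and the others vanish because $v=0$.

(c) All $\varphi_i$ are in $\M_2$, since $R$, $\rho\circ P_{k-1}$, $v$ and the functions of Lemma \ref{lem:groups} are. Unless the stage is of Type II with $b(a')=h$, the map $f_h$ takes its values in $E_h=\R e_a$. In that remaining case there are two possibilities. If $|L_k|=2$, then $f_h$ takes its values in $E_h=\R(e_a+\mu_{L_k}e_{a'})$. If $|L_k|\ge3$, take $E_h=\R e_{a'}$. Modulo this line $f_h$ equals $\sigma R(x_{>h})e_a$, which is in $\M_1$.
\end{proof}

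\begin{proposition}\label{prop:opt}
The strategies defined by \eqref{eq:back} and \eqref{eq:fI}--\eqref{eq:fIII} are optimal.
\end{proposition}

\begin{proof}
They vanish at $0$. Let $j\in L_l$ be a follower, let $h<k$ be the stage with $h<l\le k$, and let $0\ne x\in\Sigma_j$. We must show that $x\notin W_j$.

The levels $1,\dots,l-1$ comply. By Proposition \ref{prop:stage}(b), applied to the stages above $h$, all coordinates with $b(i)<h$ vanish. An active index $i$ with $\tau(i)\le l$ has $b(i)<l$, so $x_i=0$ unless $i$ is the index $a$ or $a'$ of the present stage. The passive coordinates with $b(i)<l$ vanish as well.

If $l<k$, then $\tau(a)>l$, and also $\tau(a')>l$ in Type II. By \eqref{eq:kill}, $g_j(x)\ge-\Lambda P_{k-1}(x_{>h})$. Proposition \ref{prop:stage}(a) and Lemma \ref{lem:test} give $x\notin W_j$.

Now let $l=k$. Then $v\in Y_j$. Put $t=P_k(x_{\ge k})$ and $r=R(x_{\ge k})$. By \eqref{eq:kill},
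\begin{equation}\label{eq:g}
g_j(x)\ge c_jx_a+c_j'x_{a'}-\Lambda t,
\end{equation}
where the middle term is present only in Type II. Moreover, $|x_a|\ge r$ implies $\|x\|\ge\rho(t)$.

In Type I, $x_a=\sigma r$. In Type II, $x_a=\sigma r$ and $x_{a'}=\sigma\mu_Gr$, where $G$ is the group of $j$. In both cases the choice of $\sigma$ gives $g_j(x)\ge-\Lambda t$, and Lemma \ref{lem:test} applies.

In Type III, the first term of \eqref{eq:fIII} vanishes by \eqref{eq:III}. If $c_j=0$, then $|x_a|=\Theta_G\ge r$ for the group $G$ of $j$, and Lemma \ref{lem:test} applies again. Suppose that $c_j\ne0$, and put $s=\min\{\|v\|,\|x_{\ge k}\|\}$. A term $\Theta_G$ in \eqref{eq:fIII} can be nonzero only if $j$ belongs to the neutral group $G$, and then $\sigma c_j>0$. Hence
\[
|x_a|\ge s,\qquad c_jx_a\ge\kappa|c_j|s\ge\Lambda s.
\]
If $s=\|x_{\ge k}\|$, then $s\ge t$, so $g_j(x)\ge0$ and $x\notin W_j$. If $s=\|v\|$, then \eqref{eq:g} and \eqref{eq:dev} give
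\[
g_j(x)\ge-\Lambda P_k(x_{>k}),\qquad \|x\|\ge\|v\|+\|x_{\ge k}\|\ge\rho(P_k(x_{>k})).
\]
Lemma \ref{lem:test} finishes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a game with one leader, decision spaces $\Omega_j=\R^{m_j}$, any finite number of levels and any finite number of followers on each lower level. Suppose that Assumption \ref{as} holds. Then an optimal profile of uniformly continuous reverse Stackelberg strategies exists. More precisely, for every gauge $\omega$ there are an optimal profile and a constant $C$ such that
\[
|\gamma^j(z)-\gamma^j(z')|\le C\,\omega\bigl(\omega(|z-z'|)\bigr)\qquad\text{for all }j,z,z'.
\]
If at most one level has three or more players, the right-hand side can be replaced by $C\,\omega(|z-z'|)$.
\end{theorem}

\begin{proof}
Everything except the last statement follows from Lemma \ref{lem:gauge} and Propositions \ref{prop:stage}(c) and \ref{prop:opt}. For the last statement we show, from the bottom up, that all $f_l$ are in $\M_1$. Consider a stage $h<k$ with $f_k\in\M_1$, so that $v\in\M_1$.

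If $|L_k|\le2$, no function from Lemma \ref{lem:groups} occurs in the formulas. For Types I and II this holds by definition. In Type III the two numbers $c_j$ have opposite signs, so no group is neutral.

If $|L_k|\ge3$, then either $k=n$ or the next break level below $k$ has at most two players. In both cases $f_k$ takes its values in $E_k$, in the second by Proposition \ref{prop:stage}(c). Lemma \ref{lem:groups} then gives $\Theta_G\in\M_1$.

So in all cases the $\varphi_i$ are Lipschitz functions of maps in $\M_1$.
\end{proof}

\begin{corollary}\label{cor:holder}
Under the growth condition \eqref{eq:growth}, there is an optimal profile that is H\"older continuous on bounded sets with exponent $1/p^2$. If at most one level has three or more players, there is one with exponent $1/p$. For strongly convex follower costs these exponents are $1/4$ and $1/2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\omega(t)=t+(t/\eta)^{1/p}$.
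\end{proof}

\begin{remark}
With one player on each level, as in \cite{WTK}, every stage is of Type I. The whole profile is then given by the single formula \eqref{eq:fI}, and computing it from the $g_j$ and $\omega$ requires only linear algebra.
\end{remark}

\section{Characterization of the Regularity of Optimal Strategies}

We first describe when Lipschitz or affine strategies are available. We then show that the exponents of Corollary \ref{cor:holder} cannot be raised for any choice of level sizes.

\subsection{Lipschitz and affine strategies}

For a follower $j\in L_k$ let $I_j=L_2\cup\dots\cup L_{k-1}\cup\{j\}$. Consider the implication
\begin{equation}\label{eq:imp}
\sum_{i\in I_j}\lambda_ig_i=0\text{ on }U_{k-1}\quad\Longrightarrow\quad\sum_{i\in I_j}\lambda_ig_i=0\text{ on }\Omega_j .
\end{equation}
Condition (Lip) requires \eqref{eq:imp} for every follower $j$ and all nonnegative $\lambda_i$. Condition (Aff) requires it for every follower $j$ and all real $\lambda_i$. The affine part of the next theorem is a multilevel form of the supporting hyperplane argument of \cite{ZB,G16,WTK}.

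\begin{theorem}\label{thm:lip}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(a)] Under (Lip) there is an optimal Lipschitz profile, and under (Aff) there is an optimal affine profile.
\item[(b)] Suppose that each follower's cost $J_j$ is differentiable at $0$ with derivative $g_j$. If some optimal profile is Lipschitz near $0$, then (Lip) holds. If some optimal profile is differentiable at $0$, then (Aff) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $j\in L_k$ be a follower. By (Lip) and Farkas' lemma, for each $e\in\Omega_j$ there is $z\in U_{k-1}$ with $g_i(e+z)\ge0$ for all $i\in I_j$. Let $z_r^\pm$ be such vectors for the standard basis vectors of $\Omega_j$ and their negatives, and put
\[
T_j(y)=\sum_r\bigl((y_r)_+z_r^++(-y_r)_+z_r^-\bigr).
\]
Then $T_j$ is Lipschitz and $g_i(y+T_j(y))\ge0$ for $i\in I_j$, $y\in\Omega_j$. Under (Aff) the equations $g_i(e+z)=0$, $i\in I_j$, are solvable. We can then take $z_r^-=-z_r^+$, which makes $T_j$ linear.

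Working upwards from the bottom, define $\gamma^i$ as the $\Omega_i$-component of $\sum_jT_j(u^j-\gamma^j)$, where $j$ runs over the levels below that of $i$. These strategies vanish at $0$ and are Lipschitz, respectively linear. With $y^j=u^j-\gamma^j$ we have
\[
u=y^1+\sum_{j\ne1}\bigl(y^j+T_j(y^j)\bigr).
\]
On $\Sigma_i$, the vector $y^j$ can be nonzero only if $j$ is a follower with $i\in I_j$. Thus $g_i\ge0$ on $\Sigma_i$, and \eqref{eq:opt} follows from Assumption \ref{as}.

(b) Fix a follower $j\in L_k$ and $e\in\Omega_j$. Let $u(s)$ be the outcome in which $u^j=se$, the other decisions on the levels $k,\dots,n$ are zero, and the levels above $k$ comply. Then $u(s)\in\Sigma_i$ for all $i\in I_j$. Under either hypothesis $u(s)=O(|s|)$, so
\[
0\le J_i(u(s))-J_i(0)=g_i(u(s))+o(|s|)\qquad(i\in I_j).
\]
Let $g=\sum_i\lambda_ig_i$ vanish on $U_{k-1}$, so that $g(u(s))=sg(e)$. If all $\lambda_i\ge0$, then $sg(e)+o(|s|)\ge0$ for both signs of $s$, and $g(e)=0$. If the profile is differentiable at $0$, then $g_i(u'(0))=0$ for each $i\in I_j$, and $g(e)=g(u'(0))=0$ for all real $\lambda_i$.
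\end{proof}

\begin{remark}
With a single follower, (Aff) holds as soon as $g_2$ does not vanish on $\Omega_1$. Apply this case first to $J_2$, with $(u^2,u^3)$ as the follower's variable, and then to $\bar J_3$, using the gradients as supporting functionals. This gives Theorem 3.13 of \cite{WTK}.
\end{remark}

\begin{example}\label{ex:planner}
Let $L_k=\{k\}$ for all $k$, and let $J_2,\dots,J_n$ be differentiable and strongly convex. Suppose that the leader minimizes
\[
J_1=J_2+\dots+J_n+D(u^n),
\]
where the nonzero linear function $D$ is an external damage caused by the bottom player. At the minimizer of $J_1$ the derivatives satisfy $g_2+\dots+g_n=-D$. This functional vanishes on $U_{n-1}$ but not on $\Omega_n$, so (Lip) fails. Hence no game in this class has an optimal affine, or even locally Lipschitz, profile. The obstruction resembles Holmstr\"om's budget balance argument \cite{Ho}. By Corollary \ref{cor:holder}, every game in the class has an optimal profile with local H\"older exponent $1/2$.

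For instance, take three scalar decisions and
\[
J_1=2|u|^2,\qquad J_2=u^1+|u|^2,\qquad J_3=-u^1+u^3+|u|^2 .
\]
The strategies $\gamma^1=0$ and $\gamma^2=\sqrt{|u^3|}$ are optimal. Indeed, $J_2=|u|^2$ on $\Sigma_2$ and $J_3=u^3+|u^3|+(u^3)^2$ on $\Sigma_3$.
\end{example}

\begin{example}
In the last game replace $J_3$ by $u^1+u^3+|u|^2$. Then $g_3-g_2=u^3$, so (Aff) fails. The Lipschitz strategies $\gamma^1=|u^3|$ and $\gamma^2=0$ are optimal.
\end{example}

\subsection{The best H\"older exponent}

We use the following classical result.

\begin{lemma}[Poincar\'e--Miranda theorem, see \cite{Ku}]\label{lem:PM}
Let $\psi_1,\psi_2$ be continuous real functions on a closed rectangle. Suppose that $\psi_1\le0$ on the left side and $\psi_1\ge0$ on the right side, and that $\psi_2\le0$ on the bottom side and $\psi_2\ge0$ on the top side. Then $\psi_1$ and $\psi_2$ have a common zero.
\end{lemma}

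\begin{theorem}\label{thm:sharp}
Fix $p>1$, $n\ge2$ and the level sizes $|L_2|,\dots,|L_n|$. Put
\[
\alpha^*=\begin{cases}1/p&\text{if at most one level has three or more players},\\ 1/p^2&\text{otherwise.}\end{cases}
\]
Every game with these level sizes that satisfies \eqref{eq:growth} has an optimal profile that is H\"older continuous near $0$ with exponent $\alpha^*$. There is such a game, with scalar decisions and costs
\[
J_1=|u|^2,\qquad J_j=g_j(u)+|u|^p\quad(j\ne1),
\]
in which no optimal profile is H\"older continuous near $0$ with a larger exponent.
\end{theorem}

\begin{proof}
The first statement is Corollary \ref{cor:holder}. In the games below, functionals $g_j$ that are not specified are zero. Suppose that an optimal profile is H\"older continuous near $0$ with exponent $\alpha>0$. Optimality gives
\begin{equation}\label{eq:low}
g_j(u)\ge-|u|^p\qquad\text{on }\Sigma_j .
\end{equation}

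For the first case choose $j\in L_2$ and $g_j=-u^j$. Let $u^j=s>0$, let all other followers play $0$, and let the leader comply. Then \eqref{eq:low} gives $s^{1/p}\le|u|\le s+O(s^\alpha)$ as $s\downarrow0$, so $\alpha\le1/p$.

For the second case let $k<m$ be two levels with at least three players each. We build a game in which deviations by three different players on level $k$ look almost the same from above, but call for different reactions.

\medskip\noindent\emph{Step 1: the game.} Single out one decision $\xi$ on level $k-1$, three decisions $y=(y_1,y_2,y_3)$ on level $k$, and three decisions $w=(w_1,w_2,w_3)$ on level $m$. Call the remaining decisions on the levels $1,\dots,m-1$ \emph{auxiliary}. Let $A$ be the sum of the auxiliary decisions on the levels $1,\dots,k-1$, and $B$ the sum of the other auxiliary decisions. Let $\ell$ be the sum of the coordinates in $\R^3$, and let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the standard basis of $\R^3$.

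A follower $j$ whose decision is auxiliary receives $g_j=u^j$. If $k>2$, the leader's decision $u^1$ is auxiliary, and the owner of $\xi$ receives the functional $u^1$. The owner of $w_r$ receives the functional $y_r$. The owners of $y_1,y_2,y_3$ receive, in this order,
\[
q_1=2\ell(y)-A,\qquad q_2=\xi-\ell(y)-A,\qquad q_3=-\xi-\ell(y)-A-B-\ell(w).
\]
Every summand of $A$ is the functional of a follower above level $k$, and every summand of $B$ is the functional of a follower above level $m$. Also
\begin{equation}\label{eq:sum}
q_1+q_2+q_3+3A+B+\ell(w)=0 .
\end{equation}

\noindent\emph{Step 2: the reaction to $w$.} For small $w\ge0$, let $u(w)$ be the outcome with this value of $w$ in which the other decisions on the levels $m,\dots,n$ are zero and the levels above $m$ comply. It is continuous in $w$, and $u(0)=0$. Denote its $y$-part by $y(w)$.

The point $u=u(w)$ lies in $\Sigma_j$ for every follower $j$ above level $m$. By \eqref{eq:low}, each $q_r$ and each auxiliary decision is at least $-|u|^p$. By \eqref{eq:sum}, all these quantities and all $w_r$ are then $O(|u|^p)$ in absolute value. The same follows for $\ell(y)=(q_1+A)/2$ and for $\xi=q_2+\ell(y)+A$. Since $p>1$, we obtain $|u|\le2|y|$ for small $w$. Consequently
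\begin{equation}\label{eq:pin}
\ell(y(w))\text{ and all coordinates of $u(w)$ outside $y$ are }O(|y(w)|^p).
\end{equation}
In particular $y(w)\ne0$ for $w\ne0$. Moreover, $u(s\varepsilon_r)$ lies in $\Sigma_j$ for the owner $j$ of $w_r$, so
\begin{equation}\label{eq:edge}
y_r(s\varepsilon_r)\ge-O(|y(s\varepsilon_r)|^p).
\end{equation}

\noindent\emph{Step 3: these reactions fill a sector.} Identify the plane $H=\ker\ell$ isometrically with $\mathbb C$, so that the $r$-th coordinate of $z\in H$ is $\sqrt{2/3}\,\operatorname{Re}(ze^{-2\pi\mathrm ir/3})$. Let $\Pi_ry=y-\ell(y)\varepsilon_r$ be the projection onto $H$ along $\varepsilon_r$, and put $F_r(w)=\Pi_ry(w)$. By \eqref{eq:pin},
\[
F_r(w)=y(w)+O(|y(w)|^p).
\]
Take $s_0>0$ small and consider the convex set $\Delta=\{w\ge0:0<\ell(w)\le s_0\}$. On $\Delta$ we have $|F_r|\ge|y|/2>0$, and the $F_r$ have continuous arguments $\phi_r:\Delta\to\R$ with $|\phi_r-\phi_1|<\pi/24$.

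Decrease $s_0$ if necessary. By \eqref{eq:edge} and connectedness, on the edge $\{s\varepsilon_r:0<s\le s_0\}$ the function $\phi_1$ stays within $\pi/2+\pi/24$ of a fixed number $\vartheta_r\in2\pi r/3+2\pi\mathbb Z$. The three numbers $\vartheta_r$ are distinct multiples of $2\pi/3$. Hence the smallest, $\vartheta_{r_-}$, and the largest, $\vartheta_{r_+}$, differ by at least $4\pi/3$. With $\vartheta=\vartheta_{r_-}+2\pi/3$ we get, for each $r$,
\[
\phi_r\le\vartheta-\pi/12\ \text{ on the edge }r_-,\qquad \phi_r\ge\vartheta+\pi/12\ \text{ on the edge }r_+ .
\]
Let $z=|z|e^{\mathrm i\theta}\neq0$, where $|\theta-\vartheta|<\pi/12$ and $|z|$ is smaller than the minimum of the $|F_r|$ on $\Delta\cap\{\ell=s_0\}$. Choose $s_1\in(0,s_0)$ such that all $|F_r|<|z|$ on $\Delta\cap\{\ell=s_1\}$. Apply Lemma \ref{lem:PM} to $|F_r|-|z|$ and $\phi_r-\theta$, evaluated at
\[
w=s\bigl((1-\lambda)\varepsilon_{r_-}+\lambda\varepsilon_{r_+}\bigr),\qquad(s,\lambda)\in[s_1,s_0]\times[0,1].
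\]
It shows that $z\in F_r(\Delta)$ for each $r=1,2,3$.

\medskip\noindent\emph{Step 4: three nearly identical deviations.} Let $z_0=e^{\mathrm i\vartheta}\in H$ and put $y^t=t\,(z_0-\delta(1,1,1))$ for $t>0$. Here $\delta>0$ is fixed and so small that each $\Pi_ry^t$ is nonzero and has an argument at distance less than $\pi/12$ from $\vartheta$. For small $t$, Step 3 provides $w^{(r)}\in\Delta$ with $F_r(w^{(r)})=\Pi_ry^t$. Thus $y(w^{(r)})$ differs from $y^t$ only in coordinate $r$, and $|y(w^{(r)})|=O(t)$.

Define $u^{(r)}$ as follows. On the levels $k,\dots,n$ take the decisions of $u(w^{(r)})$, but replace $y_r$ by $y^t_r$. Let the levels above $k$ comply. Then $u^{(r)}\in\Sigma_j$ for the owner $j$ of $y_r$ and for every follower $j$ above level $k$. All three outcomes have $y=y^t$, and by \eqref{eq:pin} their other decisions on the levels $k,\dots,n$ are $O(t^p)$. So $u^{(r)}\to0$ as $t\downarrow0$, and H\"older continuity of the strategy that determines $\xi$ gives
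\begin{equation}\label{eq:close}
|\xi^{(1)}-\xi^{(2)}|+|\xi^{(1)}-\xi^{(3)}|=O(t^{p\alpha}).
\end{equation}

At each of the three outcomes, every summand of $A$ is at least $-|u|^p$.

At $u=u^{(1)}$, inequality \eqref{eq:low} for $q_1$ reads $A+6\delta t\le|u|^p$. Hence $t$ and all summands of $A$ are $O(|u|^p)$. All coordinates other than $\xi$ are therefore $O(|u|^p)$. For some $c>0$ and all small $t$ it follows that
\[
|\xi^{(1)}|\ge|u^{(1)}|/2\ge ct^{1/p}.
\]

At $u=u^{(2)}$, inequality \eqref{eq:low} for $q_2$ gives $-\xi+A\le|u|^p+O(t)$. If $\xi\le0$, then $\xi$ and all summands of $A$ are $O(t+|u|^p)$. In that case $|u|=O(t+|u|^p)$, and so $|u|=O(t)$. Thus in any case $\xi^{(2)}\ge-O(t)$. The same argument with $q_3$ gives $\xi^{(3)}\le O(t)$.

Whatever the sign of $\xi^{(1)}$, the left-hand side of \eqref{eq:close} is therefore at least $ct^{1/p}-O(t)$. Letting $t\downarrow0$ yields $\alpha\le1/p^2$.
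\end{proof}

\begin{remark}
For $p=2$ all costs in these games are strongly convex quadratics. The smallest hierarchy in which the exponent $1/4$ is needed has seven players: the leader, three players in the middle and three at the bottom.
\end{remark}

\section{Conclusion}

In static multilevel games with unconstrained finite dimensional decisions, the leader can achieve the desired equilibrium with continuous strategies whenever it is an exposed point of the closed convex hull of each follower's sublevel set. No differentiability or gradient condition is needed, and each lower level may contain any number of Nash players. Conditions on the gradients decide only whether the strategies can be made Lipschitz or affine. For strongly convex follower costs, the best guaranteed H\"older exponent is $1/2$ or $1/4$. Which of the two applies depends on how many levels have three or more players, and not otherwise on the depth of the hierarchy.

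Several questions remain. Our punishments may leave a constrained decision space, so the results do not cover constrained games. The H\"older constants depend on the game, and we have not tried to minimize them. It would also be of interest to know when the Nash equilibrium on each level can be made unique, and whether the construction has a causal version for differential games.

\end{document}
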